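# A Near-Optimal Converse to the Intrinsic-Bias Bound for Schrödinger-Bridge Translation Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative translation priors reconstruct an image by guiding a diffusion that starts from an image of another modality. Bell, Liu, Chen, and Sun bound the sampling error by an accumulated *intrinsic bias* $\mathcal B$ and propose this bias as a criterion for choosing the guidance. We determine how far $\mathcal B$ can exceed $\mathcal E$, the average KL error conditional on the source image. We consider full-strength guidance with a bounded bias function, and Schrödinger-bridge priors whose posterior has a Gaussian lower bound and finite energy. In dimension $n$, we prove
$$\exp\!\big(-Cn^3\mathcal B^{-1}\log^4(3+n/\mathcal B)\big)\le \mathcal E\le\mathcal B .$$
For every such model with sub-Gaussian endpoints, we construct guidance with $\mathcal B\to0$ and $\mathcal E\le e^{-c/\mathcal B}$. The dependence on $\mathcal B$ is therefore optimal up to the logarithmic factor in the exponent. Gaussian examples show that no converse holds for the unconditional error, for a single fixed source, or for a linearly growing bias function.

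## 1. Introduction

In cross-modality imaging, a scan from one modality helps to reconstruct a scan of the same subject from another. The *Generative Translation Priors (GTP)* framework [1] starts a translation diffusion at the available image $s$ and steers it with a time-dependent likelihood potential $g$. The user is free to choose $g$ before the final time, so a way to compare choices is needed. The main theorem of [1] supplies one: the final Kullback–Leibler (KL) error is at most the accumulated intrinsic bias $\mathcal B$.

A selection criterion needs two properties: *(i)* a small value should imply a small error, and *(ii)* a small error should imply a small value. Only the first is proved in [1]. The second is delicate because $\mathcal B$ records deviations along the whole trajectory, and these may cancel before the final time.

We show that side information limits this cancellation. One potential must serve every source image, and a bounded bias function cannot cancel for all of them at once. Our contributions are as follows.

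- **A lower bound.** For Schrödinger-bridge models satisfying Assumption 1, full-strength guidance with a bounded bias function has source-conditional error at least $\exp(-\tilde O(n^3/\mathcal B))$ (Theorem 1). The bias function need not be small or decaying, and the constant does not depend on its derivatives.
- **A matching construction.** If the endpoints are also sub-Gaussian, the error can be as small as $\exp(-c/\mathcal B)$ (Theorem 2). Consequently, when the best candidate has error $\mathcal E_*$, selection by least bias guarantees an error of order $1/\log(1/\mathcal E_*)$ and no better, up to iterated logarithms (Corollary 1).
- **Limits of the result.** In a Gaussian model, the converse fails if we drop the conditioning, the variation of the source, or the boundedness (Proposition 3). In the same model at half strength, the setting of the algorithms in [1], the bias can vanish while the conditional error grows linearly in $n$ (Proposition 4).

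## 2. Background

We first recall guided translation diffusions and then discuss the closest earlier results.

### 2.1 Translation Priors & Intrinsic Bias

After a time change and a rescaling of space, we may take the horizon and the diffusion coefficient to be one. The prior process is
$$dX_t=b(X_t,t)\,dt+dW_t,\qquad X_0\sim p_0,$$
with path law $P$ and marginals $p_t$. Let $\ell$ be the measurement likelihood. A *likelihood evolution* is a potential $g(x,t)$ with $g(\cdot,1)=-\log\ell$. It defines the densities $\pi_t=e^{-g(\cdot,t)}p_t/Z_t$ and the sampler
$$dX_t=(b-\alpha\nabla g)(X_t,t)\,dt+dW_t,\qquad X_0\sim\pi_0, \tag{1}$$
with path law $Q$ and marginals $\hat\pi_t$. We require that $g$ and $\nabla g$ be continuous on $\mathbb R^n\times[0,1]$, that $g$ be $C^{2,1}$ for $0<t<1$, that $Z_t<\infty$, and that (1) not explode from any starting point.

We call $\alpha=1$ *full strength* and $\alpha=\frac12$ *half strength*. These are the choices $\sigma_t^2$ and $\sigma_t^2/2$ in [1]. Except in Proposition 4, we take $\alpha=1$. The bias function [1, Prop. 1] is then $\mathsf{bias}=V-\partial_t\log Z_t$, where
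$$V=-\partial_tg-b\cdot\nabla g-\tfrac12\Delta g+\tfrac12|\nabla g|^2. \tag{2}$$
The bound [1, Thm. 1] reads
$$\mathsf{KL}(\hat\pi_1\|\pi_1)\le\mathcal B(g):=\Big|\int_0^1\mathbb E_{\hat\pi_t}[\mathsf{bias}]\,dt\Big|,$$
where $\partial_t\log Z_t$ integrates to $\log(Z_1/Z_0)$.

### 2.2 Related Work

**Bias of Guided Diffusions.** Feynman–Kac and path-space formulas represent the error of guidance and correct it by reweighting [2–5]. In particular, Porteous et al. [2] express the output density ratio as a path expectation and note that Doob's $h$-transform is the only tilt with zero reaction term. Xu et al. [6] prove an error lower bound for plug-in guidance on a mixture model. We know of no earlier lower bound on the error in terms of the accumulated bias that is uniform over likelihood evolutions.

**Initial-to-Final Inverse Problems.** Our question amounts to detecting a potential in the heat equation from one transition kernel. Caro and Ruiz [7] introduced this problem for the Schrödinger equation, and Cañizares and Zacharopoulos [8] studied its stability. The closest result is that of Alberola, Aroua, and Caro [9], who prove uniqueness for the heat equation when $n\ge2$ and the potentials decay super-exponentially. They compare two arbitrary potentials of that kind, whereas we compare one potential with zero. In that case we obtain a nearly optimal stability rate, in every dimension, without decay, from Gaussian-weighted data. The pairing of logarithmic stability with exponential instability parallels [10, 11] for Calderón's problem.

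**Analytical Tools.** We use logarithmic convexity [12, 13] in Gaussian-weighted spaces [14], complex exponential solutions [15, 7], and the idea of velocity averaging [16].

## 3. A Converse for Generative Translation Priors

This section defines the conditional error, bounds it from below, and shows that the bound is nearly attained.

### 3.1 Source-Conditional Sampling Error

For a subject with side image $s$, the desired posterior is $\pi(x|s)\propto\ell(x)p(x|s)$, where $p(x|s)$ is the transition density of the prior. Let $\hat\pi(\cdot|s)$ be the output law of (1) started at $s$. We study
$$\mathcal E(g):=\mathbb E_{s\sim\pi_0}\,\mathsf{KL}\big(\hat\pi(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
Let $d\Pi=\ell(X_1)\,dP/Z_1$ be the posterior path law, $\pi(s,x)$ its endpoint density, and $b^*$ its drift. Write $\varphi_t$ for the density of $\mathcal N(0,tI)$.

**Assumption 1.** The likelihood $\ell$ is positive, bounded, and $C^1$. In addition:

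1. The prior is a Schrödinger bridge [17]. That is, $b=\nabla\log\Psi$ with $\Psi(\cdot,t)=\varphi_{1-t}*\Psi_1$ finite everywhere, for a positive $C^1$ function $\Psi_1$.
2. For some $A\ge1$,
$$\pi(s,x)\ge e^{-A(n+|s|^2+|x|^2)},\qquad \mathbb E_\Pi\Big[|X_0|^2+\int_0^1|b^*(X_t,t)|^2dt\Big]\le An.$$

The first condition implies that, given its endpoints, the path is a Brownian bridge under both $P$ and $\Pi$. It includes the variance-exploding reverse diffusion started at a finite noise level, for which $\Psi_1$ is the image density.

Let $\mathcal G_M$ be the set of likelihood evolutions with $|V|\le M$. Adding $\log(Z_t/Z_1)$ to $g$ leaves the sampler unchanged and makes $V=\mathsf{bias}$. Thus $\mathcal G_M$ covers every evolution whose bias function is bounded by $M$. Define
$$Y=\int_0^1V(X_t,t)\,dt,\qquad k(s,x)=\mathbb E\big[e^{-Y}\,\big|\,X\text{ is a Brownian bridge from }s\text{ to }x\big], \tag{3}$$
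and $\theta(s)=\int k(s,x)\pi(x|s)\,dx$. We start from a routine consequence of Girsanov's theorem.

**Proposition 1.** *Under Assumption 1, every $g\in\mathcal G_M$ satisfies $\mathcal E\le\mathcal B=\mathsf{KL}(Q\|\Pi)\le 2M$. With constants depending only on $M$,*
$$\mathcal B\asymp\operatorname{Var}_\Pi(Y),\qquad \mathcal E\asymp\iint|k(s,x)-\theta(s)|^2\,\pi(s,x)\,ds\,dx .$$

*Proof.* See Supplement A.1. ∎

The bias measures all the fluctuation of $Y$. The error measures only what survives averaging over the bridge.

### 3.2 Lower Bound on the Sampling Error

The main step shows that if $k$ is almost independent of $x$, then the Feynman–Kac solution for $V$ is almost constant in space at every intermediate time.

**Proposition 2.** *Let $A\ge1$. Let $V$ and $\theta$ be any real measurable functions with $|V|\le M$ and $|\theta|\le e^M$, and define $k$ by (3). Suppose that, for some $R\ge3$,*
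$$\iint|k(s,x)-\theta(s)|^2e^{-A(n+|s|^2+|x|^2)}\,ds\,dx\le e^{-(530A+3)R^2}. \tag{4}$$
*Then $a_0(x,t)=\mathbb E\exp\big(-\int_t^1V(x+W_{r-t},r)\,dr\big)$ satisfies*
$$|\nabla\log a_0(x,t)|\le C\,\frac{n\log^2R}{R}\qquad\text{for }|x|\le R/3,\ 0\le t\le1,$$
*where $C$ depends only on $M$.*

*Proof.* See Supplement A.2. ∎

The proof gives the Brownian motion a complex velocity. The endpoint hypothesis reduces the growth of the solution in that velocity from $e^{R^2/2}$ to a power of $R$. The solution at velocity zero is then close to an average over large real velocities, and this average has a small spatial derivative.

**Theorem 1.** *Under Assumption 1, there is a constant $C$ depending only on $A$ and $M$ such that every $g\in\mathcal G_M$ satisfies*
$$\mathcal B\le Cn^3\,\frac{\log^4\lambda}{\lambda},\qquad \lambda:=3+\log_+(1/\mathcal E).$$
*In particular, $\mathcal E=0$ implies $\mathcal B=0$. If $\mathcal B>0$, then*
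$$\mathcal E\ge\exp\Big(-\frac{Cn^3}{\mathcal B}\log^4\big(3+n/\mathcal B\big)\Big).$$

*Proof.* See Supplement A.3. ∎

### 3.3 Optimality & Selection by Least Bias

The exponential loss occurs in every model with sub-Gaussian endpoints.

**Theorem 2.** *Suppose Assumption 1 holds and $\mathbb E_\Pi e^{\beta(|X_0|^2+|X_1|^2)}<\infty$ for some $\beta>0$. For all small $\varepsilon>0$ there are $g_\varepsilon,\tilde g_\varepsilon\in\mathcal G_1$ such that*
$$\mathcal B(g_\varepsilon)\asymp\varepsilon^2,\qquad \mathcal E(g_\varepsilon)\le e^{-c/\varepsilon^2},\qquad \mathcal B(\tilde g_\varepsilon)\asymp\mathcal E(\tilde g_\varepsilon)\asymp\varepsilon^2 .$$
*The constants depend on the model but not on $\varepsilon$.*

*Proof.* See Supplement A.4. ∎

Together, the two theorems give the worst-case performance of the selection rule proposed in [1], with the bias evaluated exactly.

**Corollary 1.** *Under Assumption 1, let $\hat g$ minimize $\mathcal B$ over a finite subset of $\mathcal G_M$. Let $\mathcal E_*$ be the least error in that subset and $\lambda_*=3+\log_+(1/\mathcal E_*)$. Then*
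$$\mathcal E(\hat g)\le Cn^3\,\frac{\log^4\lambda_*}{\lambda_*} .$$
*Under the hypotheses of Theorem 2, there are two-element subsets of $\mathcal G_1$ with $0<\mathcal E_*\to0$ and $\mathcal E(\hat g)\ge c/\lambda_*$.*

*Proof.* If $g_*$ attains $\mathcal E_*$, then $\mathcal E(\hat g)\le\mathcal B(\hat g)\le\mathcal B(g_*)$, and Theorem 1 applies to $g_*$. For the second claim, take $\{g_\varepsilon,\tilde g_{c'\varepsilon}\}$ with $c'$ small enough that the second element has the smaller bias. Its error is of order $\varepsilon^2$, while $\lambda_*\ge c/\varepsilon^2$. Theorem 1 gives $\mathcal E_*>0$. ∎

## 4. Examples Delimiting the Bias Theory

We now test the hypotheses in the Gaussian model
$$b=0,\qquad p_0=\mathcal N(0,I),\qquad \ell(x)=e^{-|x-y|^2/2}, \tag{5}$$
which satisfies Assumption 1.

**Proposition 3.** *In model (5) with $n=1$, the following hold.*

1. *There are evolutions with $V$ linear in $x$, $\mathcal E=0$, and $\mathcal B$ arbitrarily large.*
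2. *There is $g\in\mathcal G_1$ with $\hat\pi_1=\pi_1$ and $\mathcal B>0$.*
3. *If $p_0$ is replaced by a point mass, there is $g\in\mathcal G_1$ with $\mathcal E=0$ and $\mathcal B>0$.*

*Proof.* See Supplement A.5. ∎

Part 2 shows that the unconditional error used in [1] admits no converse. Part 3 is the situation in which the drift and the potential are chosen separately for each source, as with a source-conditioned diffusion bridge.

At half strength, the bias function [1, Prop. 2] is
$$\mathsf{bias}=-\partial_tg-\big(b-\tfrac12\nabla\log p_t\big)\cdot\nabla g-\partial_t\log Z_t .$$
Under the regularity assumed in [1], equation (12) of its supplement integrates to
$$\mathcal B=\mathsf{KL}(\hat\pi_1\|\pi_1)+\frac12\int_0^1\mathbb E_{\hat\pi_t}\Big|\nabla\log\frac{\hat\pi_t}{\pi_t}\Big|^2dt. \tag{6}$$
Here even the inequality $\mathcal E\le\mathcal B$ fails.

**Proposition 4.** *Consider model (5) with $\alpha=\frac12$.*

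1. *There is an evolution with $\mathsf{bias}\equiv0$ and*
$$\mathcal E=\frac n2\Big(\frac16-\log\frac76\Big)+\frac{(\sqrt2-1)^2}{36}|y|^2 .$$
2. *Suppose $\nabla g$ is uniformly Lipschitz in $x$, $\pi_0$ has finite variance, and (6) holds. Then $\mathcal B+\mathcal E\ge|y|^2/350$.*

*Proof.* See Supplement A.6. ∎

A typical measurement in this model has $|y|^2\approx3n$. No such evolution can then make both the half-strength bias and the conditional error $o(n)$.

## 5. Conclusion

Under Assumption 1, with full-strength guidance and a bounded bias function, the conditional error lies between $\exp(-\mathcal B^{-1-o(1)})$ and $\mathcal B$ as $\mathcal B\to0$ in fixed dimension. For sub-Gaussian models, both extremes occur up to the stated factors. We do not claim that the factor $n^3$ or the fourth power of the logarithm is optimal. The corresponding rate for priors that are not Schrödinger bridges is not addressed here.

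## References

[1] E. Bell, J. Liu, Y. Chen, and Y. Sun, "Generative translation priors: Bayesian imaging with cross-modality image translation," arXiv:2608.28872.

[2] W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. G. Delgadino, "Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability," arXiv:2605.06538.

[3] M. Skreta et al., "Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts," *ICML*, 2025.

[4] J. He, J. M. Hernández-Lobato, Y. Du, and F. Vargas, "RNE: Plug-and-play diffusion inference-time control and energy-based training," arXiv:2506.05668.

[5] A. Sabour et al., "Test-time scaling of diffusions with flow maps," arXiv:2511.22688.

[6] J. Xu, D. Zeng, J. Paisley, and Q. Zhao, "What do flow-based inverse solvers approximate? A posterior-transport view," arXiv:2606.24516.

[7] P. Caro and A. Ruiz, "An inverse problem for data-driven prediction in quantum mechanics," arXiv:2302.10553.

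[8] M. Cañizares and T. Zacharopoulos, "Stability estimates for the initial-to-final-state inverse problem," arXiv:2609.00257.

[9] E. Alberola, N. Aroua, and P. Caro, "The initial-to-final inverse problem for the heat operator," arXiv:2608.17645.

[10] G. Alessandrini, "Stable determination of conductivity by boundary measurements," *Appl. Anal.*, vol. 27, 1988.

[11] N. Mandache, "Exponential instability in an inverse problem for the Schrödinger equation," *Inverse Problems*, vol. 17, 2001.

[12] S. Agmon and L. Nirenberg, "Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space," *Comm. Pure Appl. Math.*, vol. 20, 1967.

[13] L. Escauriaza, C. E. Kenig, G. Ponce, and L. Vega, "Hardy's uncertainty principle, convexity and Schrödinger evolutions," *J. Eur. Math. Soc.*, vol. 10, 2008.

[14] C.-C. Poon, "Unique continuation for parabolic equations," *Comm. Partial Differential Equations*, vol. 21, 1996.

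[15] J. Sylvester and G. Uhlmann, "A global uniqueness theorem for an inverse boundary value problem," *Ann. of Math.*, vol. 125, 1987.

[16] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, "Regularity of the moments of the solution of a transport equation," *J. Funct. Anal.*, vol. 76, 1988.

[17] C. Léonard, "A survey of the Schrödinger problem and some of its connections with optimal transport," *Discrete Contin. Dyn. Syst.*, vol. 34, 2014.

[18] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980, §2.10.

# Supplementary Material

## A. Technical Proofs

**Notations.** In A.1 and A.2, constants $C$ depend only on $M$. In A.3 they may also depend on $A$. They never depend on $n$ in these three subsections.

### A.1 Proof of Proposition 1

Neither process explodes, so Girsanov's theorem applies. Combined with Itô's formula for $g$, it gives, for the laws started at $s$,
$$\frac{dQ_s}{dP_s}=\exp\Big(-\int\nabla g\cdot dW-\frac12\int|\nabla g|^2dt\Big)=e^{g(s,0)}\,\ell(X_1)\,e^{-Y}. \tag{7}$$
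Including the initial laws,
$$\frac{dQ}{d\Pi}=\frac{Z_1}{Z_0}e^{-Y}=\frac{e^{-Y}}{\mathbb E_\Pi e^{-Y}}. \tag{8}$$
Hence $\mathsf{KL}(Q\|\Pi)=\log(Z_1/Z_0)-\mathbb E_QY=\mathcal B$, and this is at most $2M$. The chain rule and data processing give $\mathcal E\le\mathcal B$.

For a probability measure $\mu$ and $|f|\le M$, let $\mu_u\propto e^{uf}\mu$. Differentiating in $u$ gives
$$\mathsf{KL}(\mu_1\|\mu)=\int_0^1u\operatorname{Var}_{\mu_u}(f)\,du\asymp\operatorname{Var}_\mu(f),$$
because $e^{-2M}\le d\mu_u/d\mu\le e^{2M}$. Taking $\mu=\Pi$ and $f=-Y$ proves the first comparison.

By (8), $\hat\pi(x|s)\propto k(s,x)\pi(x|s)$. Take $\mu=\pi(\cdot|s)$ and $f=\log k(s,\cdot)$. Since $e^{-M}\le k\le e^M$, the variances of $k$ and $\log k$ are comparable. By (8), the initial laws of $Q$ and $\Pi$ are also comparable. Integrating over $s$ proves the second comparison. ∎

### A.2 Proof of Proposition 2

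We need the following classical estimate [12, 13], and include its proof.

**Lemma 1.** *Let $H\ge0$ be self-adjoint on a Hilbert space, and let $G(\tau)$ be strongly measurable operators with $\|G(\tau)\|\le K$. Every mild solution of $u'=-Hu-Gu$ on $[0,T]$, with $T\le1$, satisfies*
$$\|u(\tau)\|\le e^{2K+K^2/2}\,\|u(0)\|^{1-\tau/T}\|u(T)\|^{\tau/T}.$$

*Proof.* First let $H$ be bounded and $u(0)\ne0$, so that $u$ never vanishes. Put $w=u/\|u\|$ and $N=\langle Hw,w\rangle$. Then $|(\log\|u\|)'+N|\le K$ and
$$N'=-2\|(H-N)w\|^2-2\operatorname{Re}\langle(H-N)w,Gw\rangle\le K^2/2 .$$
Thus $\log\|u(0)\|-\int_0^\tau N+K^2\tau^2/4$ is convex and lies within $K+K^2/4$ of $\log\|u(\tau)\|$. This proves the claim. For general $H$, use $\min(H,j)$ and let $j\to\infty$. The semigroups converge strongly, and so do the Dyson series of the solutions. ∎

**Setup.** Fix a unit vector $\mathbf e$. For $z\in\mathbb C$, define
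$$a(x,t;z)=\mathbb E\exp\Big(-\int_t^1V(x+W_{r-t},r)\,dr+z\,\mathbf e\cdot W_{1-t}-\frac{1-t}{2}z^2\Big).$$
This function is entire in $z$, and $a(\cdot,\cdot\,;0)=a_0$. For $z=v+i\eta$, the Cameron–Martin formula gives
$$a(x,t;z)=e^{(1-t)\eta^2/2}\,\mathbb E\Big[e^{-\int_t^1V(x+(r-t)v\mathbf e+W_{r-t},\,r)\,dr}\,e^{i\eta\,\mathbf e\cdot W_{1-t}}\Big]. \tag{9}$$
For real $v$, it follows that
$$e^{-M}\le a(x,t;v)\le e^M,\qquad|\partial_za(x,t;v)|\le e^M. \tag{10}$$
The Markov property gives Duhamel's formula
$$a(x,t;v)=1-\int_0^{1-t}\!\!\int\varphi_r(x+rv\mathbf e-w)\,V(w,t+r)\,a(w,t+r;v)\,dw\,dr. \tag{11}$$
We have $\|\partial_{\mathbf e}\varphi_r\|_1\le r^{-1/2}$ and $\|\partial_{\mathbf e}^2\varphi_r\|_1\le 2/r$. Since $\min(r^{-1/2},h/r)\le h^{1/2}r^{-3/4}$, formula (11) yields, for all $h>0$,
$$|\partial_{\mathbf e}a_0|\le C,\qquad|\partial_{\mathbf e}a_0(x+h\mathbf e,t)-\partial_{\mathbf e}a_0(x,t)|\le C\sqrt h. \tag{12}$$
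By the first bound, the proposition is immediate unless $R\ge C_0n\log^2R$, for any fixed $C_0=C_0(M)$. We assume this inequality with $C_0$ large. In particular, $R\ge\max(n,C_0)$.

**Step 1: The endpoint operator is almost free.** Fix $|x_0|\le R$, $t_0\in[0,1]$, and $z=v+i\eta$ with $|z|\le R$. Set
$$q(t)=x_0+(t-t_0)v\mathbf e,\qquad\gamma_t=\mathcal N\big(q(t),(1+t)I\big),$$
so that $|q(t)|\le2R$. Define
$$T_tf(x)=\mathbb E\big[e^{-\int_t^1V(X_r,r)dr}f(X_1)\big],\qquad X_r=x+(r-t)v\mathbf e+W_{r-t}.$$
This is a bounded operator from $L^2(\gamma_1)$ to $L^2(\gamma_t)$. A constant drift does not change Brownian bridges, so $T_0$ has kernel $k(s,x)\varphi_1(x-s-v\mathbf e)$. Write $T_0=\theta\,T_0^{\rm free}+D$, where $T_0^{\rm free}$ corresponds to $V=0$. The Hilbert–Schmidt bound gives
$$\|D\|^2\le\iint|k-\theta|^2\,\frac{\varphi_1(x-s-v\mathbf e)^2\,\gamma_0(s)}{\gamma_1(x)}\,ds\,dx .$$
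Put $s'=s-q(0)$, $x'=x-q(1)$, and $\rho^2=|s'|^2+|x'|^2$. The fraction is at most
$$\exp\big(-|x'-s'|^2-\tfrac12|s'|^2+\tfrac14|x'|^2\big)\le e^{-\rho^2/20}.$$
Where $\rho\le20R$, we have $|s|^2+|x|^2\le(23R)^2$, so by (4) this region contributes at most $e^{-3R^2}$. The rest contributes at most $4e^{2M}e^{-10R^2}(40\pi)^n$. Therefore
$$\|D\|\le e^{-R^2}. \tag{13}$$

**Step 2: Growth at complex velocities.** Change variables to
$$\xi=\frac{x-q(t)}{\sqrt{1+t}},\qquad\tau=\log\frac2{1+t}\in[0,\log2].$$
Each $\gamma_t$ becomes the standard Gaussian measure. The function $u=T_tf$ becomes the mild solution of
$$\partial_\tau u=-Hu-(1+t)Vu,\qquad H=\tfrac12(-\Delta+\xi\cdot\nabla).$$
Let $h_j$ be the normalized Hermite polynomial of degree $j$ in $\mathbf e\cdot\xi$, so that $Hh_j=\frac j2h_j$. By (13), $\|T_0h_j\|\le e^M2^{-j/2}+e^{-R^2}$. Lemma 1 with $K=2M$ then gives
$$\|T_th_j\|_{L^2(\gamma_t)}\le C\big(2^{-j/2}+e^{-R^2}\big)^{\tau/\log2}\le C\Big[\Big(\frac{1+t}2\Big)^{j/2}+e^{-(1-t)R^2/2}\Big], \tag{14}$$
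where we used $\tau\ge(1-t)/2$.

Now take $f(x)=e^{i\eta\,\mathbf e\cdot(x-q(1))}$. Its Hermite expansion is
$$f=e^{-\eta^2}\sum_{j\ge0}\frac{(i\sqrt2\,\eta)^j}{\sqrt{j!}}\,h_j .$$
For $m\ge0$, the Cauchy–Schwarz inequality with weights $\big(1+\frac1{1+m^2}\big)^j$ gives
$$\sum_{j\ge0}\frac{m^j}{\sqrt{j!}}\le\sqrt{e(2+m^2)}\;e^{m^2/2}.$$
Apply this with $m=\sqrt{1+t}\,|\eta|$ to the first term of (14), and with $m=\sqrt2\,|\eta|$ to the second. Since $|\eta|\le R$, we obtain
$$\|T_tf\|_{L^2(\gamma_t)}\le CR\,e^{-(1-t)\eta^2/2}. \tag{15}$$

By (9), $|a(x_0,t_0;z)|=e^{(1-t_0)\eta^2/2}|T_{t_0}f(x_0)|$. Let $h=R^{-2}$. If $1-t_0\le h$, this quantity is at most $e^{M+1/2}$. Otherwise, the Markov property gives
$$|T_{t_0}f(x_0)|\le e^M\int|T_{t_0+h}f|\,d\mathcal N\big(q(t_0+h),hI\big)\le e^M(2/h)^{n/4}\,\|T_{t_0+h}f\|_{L^2(\gamma_{t_0+h})},$$
because the density ratio of the two Gaussians is at most $(2/h)^{n/2}$. Combining this with (15) gives the bound $CR(2R^2)^{n/4}$. Hence
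$$|a(x,t;z)|\le R^{3n}\qquad\text{for }|x|\le R,\ |z|\le R,\ 0\le t\le1. \tag{16}$$

**Step 3: Recovery from real velocities.** Set
$$J=\lceil6n\log R\rceil,\qquad L=\frac R{12J}\ge1 .$$
Fix a real Schwartz function $\kappa_0$ whose Fourier transform equals one on $[-2,2]$. Following Ehrenpreis's construction of cutoffs, put
$$\kappa(v)=\kappa_0(v)\Big(\frac{\sin(v/J)}{v/J}\Big)^J .$$
The second factor is the characteristic function of a probability measure on $[-1,1]$. The Fourier transform of $\kappa$ therefore equals one near zero, so $\int\kappa=1$ and all higher moments of $\kappa$ vanish. Direct differentiation gives
$$\big(|\kappa|+|\kappa'|\big)(v)\,\max\{1,(|v|/J)^J\}\le3|\kappa_0(v)|+|\kappa_0'(v)|. \tag{17}$$

Let $|x|\le R$, let $v_0$ be real with $|v_0|\le R/2$, and put $F(z)=a(x,t;v_0+z)$. Let $F_J$ be its Taylor polynomial of degree $J-1$ at zero. For every real $z$,
$$|F(z)-F_J(z)|\le3R^{3n}(4|z|/R)^J .$$
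Indeed, by (16) the $j$th Taylor coefficient is at most $R^{3n}(2/R)^j$. For $|z|\le R/4$ we sum the tail of the series. For $|z|>R/4$ we bound $F_J$ term by term and use (10) for $F$.

At $z=Lv$, the right side equals $3R^{3n}3^{-J}(|v|/J)^J$, which is at most $3R^{-3}(|v|/J)^J$. The moment conditions give
$$\int\kappa(v)F_J(Lv)\,dv=F(0),\qquad\int\kappa'(v)F_J(Lv)\,dv=-LF'(0).$$
Define $\bar a(x,t)=\int\kappa(v)\,a(x,t;Lv)\,dv$. Using (10) and (17), we conclude that
$$|a_0(x,t)-\bar a(x,t)|\le CR^{-3},\qquad|\partial_za(x,t;v_0)|\le C/L \tag{18}$$
whenever $|x|\le R$ and $|v_0|\le R/2$.

**Step 4: Velocity averaging.** Let $|x|\le R/2$. By (11), $\partial_{\mathbf e}\bar a(x,t)=-\int_0^{1-t}I(r)\,dr$, where
$$I(r)=\iint\kappa(v)\,(\partial_{\mathbf e}\varphi_r)(x+rLv\mathbf e-w)\,V(w,t+r)\,a(w,t+r;Lv)\,dw\,dv .$$
First, $|I(r)|\le Cr^{-1/2}$. Second, the derivative $\partial_{\mathbf e}$ acts on the Gaussian as $(rL)^{-1}\partial_v$. Integrating by parts in $v$ gives
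$$|I(r)|\le\frac M{rL}\iint\varphi_r(x+rLv\mathbf e-w)\Big(e^M|\kappa'(v)|+L|\kappa(v)|\,|\partial_za(w,t+r;Lv)|\Big)dw\,dv .$$
Consider the region where $L|v|\le R/4$ and $|x+rLv\mathbf e-w|\le R/4$. There $|w|\le R$, so (18) gives $L|\partial_za|\le C$.

On the complement, (10) gives $L|\partial_za|\le CR$. By (17) and Chebyshev's inequality, the complement has mass at most $C(3^{-J}+n/R^2)\le C/R$ under $|\kappa|\varphi_r\,dw\,dv$. Thus $|I(r)|\le C/(rL)$, and
$$|\partial_{\mathbf e}\bar a(x,t)|\le C\int_0^1\min\Big(r^{-1/2},\frac1{rL}\Big)dr\le\frac{C\log R}L . \tag{19}$$

**Step 5: Conclusion.** Let $|x|\le R/3$ and $h=R^{-2}$. By (12), (18), and (19),
$$|\partial_{\mathbf e}a_0(x,t)|\le\frac{|a_0(x+h\mathbf e,t)-a_0(x,t)|}h+C\sqrt h\le\frac{C\log R}L+\frac CR\le\frac{Cn\log^2R}R .$$
The direction $\mathbf e$ was arbitrary and $a_0\ge e^{-M}$, which proves the proposition. ∎

### A.3 Proof of Theorem 1

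By Proposition 1 and Assumption 1, the left side of (4) is at most $C_1\mathcal E$. Let $R\ge3$ be any number with $C_1\mathcal E\le e^{-(530A+3)R^2}$, and put $\phi=\log a_0$. By Proposition 2 and (12),
$$|\nabla\phi(x,t)|\le\delta:=C\min\{1,\ n\log^2R/R\}\qquad\text{for }|x|\le R/3 .$$

The function $a_0$ solves $\partial_ta_0+\frac12\Delta a_0=Va_0$, whose right side is bounded. So $\phi$ lies locally in the parabolic Sobolev space $W^{2,1}_p$ for every finite $p$, and
$$\partial_t\phi+\tfrac12\Delta\phi+\tfrac12|\nabla\phi|^2=V,\qquad\phi(\cdot,1)=0 .$$
Itô's formula holds for such functions of Brownian motion [18], and hence under $\Pi$ by absolute continuity. It gives
$$Y+\phi(0,0)=\phi(0,0)-\phi(X_0,0)-\int_0^1\nabla\phi\cdot(b^*dt+dW_t)+\frac12\int_0^1|\nabla\phi|^2dt .$$

Let $\Omega=\{\sup_t|X_t|<R/3\}$. On $\Omega$ we may replace $\nabla\phi$ by $\nabla\phi\,\mathbf 1_{\{|X_t|<R/3\}}$ in both integrals. The Itô isometry and Assumption 1 then give
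$$\mathbb E_\Pi\big[(Y+\phi(0,0))^2\,\mathbf 1_\Omega\big]\le C\delta^2\Big(1+\mathbb E_\Pi|X_0|^2+\mathbb E_\Pi\int_0^1|b^*|^2dt\Big)\le Cn\delta^2 .$$
Doob's inequality gives $\mathbb E_\Pi\sup_t|X_t|^2\le Cn$, so $\Pi(\Omega^c)\le Cn/R^2$. Also $|Y+\phi(0,0)|\le2M$. By Proposition 1,
$$\mathcal B\le C\operatorname{Var}_\Pi(Y)\le Cn^3\,\frac{\log^4R}{R^2}.$$

If $\mathcal E=0$, let $R\to\infty$. If $\mathcal E$ is positive and below a constant depending on $A$ and $M$, choose $R^2\asymp\lambda$. In the remaining case $\lambda$ is bounded, and $\mathcal B\le2M$ suffices. This proves the first inequality.

For the second, we have $\sqrt\lambda\le C\lambda/\log^4\lambda\le Cn^3/\mathcal B$, so $\log\lambda\le C\log(3+n/\mathcal B)$. Substituting this into the first inequality gives $\lambda\le Cn^3\mathcal B^{-1}\log^4(3+n/\mathcal B)$. ∎

### A.4 Proof of Theorem 2

**Prescribing the residual.** Let $V$ be smooth and bounded, and let it vanish for $t$ near $0$ and $1$. Define $g$ by
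$$e^{-g(x,t)}=\mathbb E_P\Big[\ell(X_1)\,e^{-\int_t^1V(X_r,r)dr}\,\Big|\,X_t=x\Big]. \tag{20}$$
Then $u=\Psi e^{-g}$ solves $\partial_tu+\frac12\Delta u=Vu$, which is equivalent to (2). It is smooth for $0<t<1$. Near both endpoints it solves the heat equation, it is bounded by a multiple of $\Psi$, and its terminal value $\ell\Psi_1$ is $C^1$. So $g$ and $\nabla g$ are continuous on the closed strip. By (20), $e^{-g}$ is bounded and the density (7) has mean one, so (1) does not explode. Thus $g$ is a likelihood evolution with residual $V$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $|\psi''|\le1$. Under $\Pi$, write the first coordinate of the path as
$$X^{(1)}_t=(1-t)X^{(1)}_0+tX^{(1)}_1+U_t,$$
where $U$ is a standard Brownian bridge independent of the endpoints.

**Exponentially small error.** Choose a smooth $\chi$ with $|\chi|\le1$ and $\chi(u)=u$ for $|u|\le\frac12$. Let $g_\varepsilon$ have residual
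$$V(x,t)=\psi''(t)\,\chi(\varepsilon x_1).$$
Since $\int\psi''dt=\int t\psi''dt=0$,
$$\Gamma:=\int_0^1\psi''(t)X_t^{(1)}dt=\int_0^1\psi''(t)U_t\,dt .$$
This variable is centered Gaussian with variance $\int\psi'^2>0$, and it is independent of the endpoints.

We have $Y=\varepsilon\Gamma$ unless $\sup_t|X_t^{(1)}|>1/(2\varepsilon)$. By the sub-Gaussian hypothesis, that event has probability at most $Ce^{-c/\varepsilon^2}$. Since $|Y|\le1$, the Cauchy–Schwarz inequality gives, with a smaller $c$,
$$\mathbb E_\Pi|Y-\varepsilon\Gamma|^2+\mathbb E_\Pi|e^{-Y}-e^{-\varepsilon\Gamma}|^2\le Ce^{-c/\varepsilon^2}.$$
The first term shows that $\operatorname{Var}_\Pi(Y)\asymp\varepsilon^2$. Conditioning the second on the endpoints shows that
$$\mathbb E_\Pi\big|k(X_0,X_1)-\mathbb Ee^{-\varepsilon\Gamma}\big|^2\le Ce^{-c/\varepsilon^2}.$$
Replacing the constant by the conditional mean $\theta(X_0)$ only decreases the left side. Proposition 1 now gives both claims for $g_\varepsilon$.

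**Error comparable to the bias.** Let $\tilde g_\varepsilon$ have residual $V=\varepsilon\psi(t)\tanh x_1$. Then $|Y|\le\varepsilon$, so $\mathcal B\le C\varepsilon^2$. Uniformly in $(s,x)$,
$$k=1-\varepsilon m+O(\varepsilon^2),\qquad m(s,x)=\int_0^1\psi(t)\,\mathbb E\tanh\big((1-t)s_1+tx_1+U_t\big)\,dt .$$
The function $m$ is strictly increasing in $x_1$, so its variance given $s$ is positive. Proposition 1 gives $c\varepsilon^2\le\mathcal E\le\mathcal B$. ∎

### A.5 Proof of Proposition 3

For part 1, use (20) with $V=K\psi''(t)x$. In model (5) the expectation is a finite Gaussian integral, and $g$ is quadratic in $x$. Formulas (7) and (8) still hold, with $Y=K\Gamma$. Since $\Gamma$ is independent of the endpoints, $Q$ and $\Pi$ have the same endpoint law, so $\mathcal E=0$. On the other hand, $\mathcal B=\mathsf{KL}(Q\|\Pi)=\frac12K^2\int\psi'^2$.

For parts 2 and 3, let $g^*$ be given by (20) with $V=0$. Its sampler has law $\Pi$ and drift $b^*=(y-x)/(2-t)$. Let $\nu_t$ be the Gaussian marginal densities of $\Pi$. Choose a small nonzero $m\in C_c^\infty(\mathbb R\times(0,1))$, and set
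$$\mu_t=\nu_t+\partial_xm>0,\qquad u=\frac{\frac12\partial_x^2m-b^*\partial_xm-\partial_tm}{\mu_t},\qquad\phi(x,t)=-\int_{-\infty}^xu(w,t)\,dw .$$
By substitution, $\mu_t$ solves the Fokker–Planck equation with the Lipschitz drift $b^*+u$. So $g=g^*+\phi$ has sampler marginals $\mu_t$. Its residual is
$$V=-\partial_t\phi-b^*\partial_x\phi-\tfrac12\partial_x^2\phi+\tfrac12(\partial_x\phi)^2 .$$
Since $u$ has compact support, scaling $m$ down makes $|V|\le1$. We have $\mu_1=\nu_1=\pi_1$. At some intermediate time $\mu_t\ne\nu_t$, so $\mathcal B=\mathsf{KL}(Q\|\Pi)>0$. The construction is unchanged for a point source, where $\mathcal E=\mathsf{KL}(\mu_1\|\nu_1)=0$. ∎

### A.6 Proof of Proposition 4

In model (5),
$$p_t=\mathcal N(0,(1+t)I),\qquad\pi_1=\mathcal N\big(\tfrac23y,\tfrac23I\big),\qquad\pi(\cdot|s)=\mathcal N\big(\tfrac{s+y}2,\tfrac12I\big).$$

For part 1, pull the likelihood back along the probability flow, as in the look-ahead of [5]:
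$$g(x,t)=\tfrac12\big|\sqrt{2/(1+t)}\,x-y\big|^2 .$$
Then $Z_t$ is constant and $\partial_tg=\frac12\nabla\log p_t\cdot\nabla g$, so $\mathsf{bias}\equiv0$. The sampler satisfies
$$d\big((1+t)X_t\big)=\sqrt{(1+t)/2}\;y\,dt+(1+t)\,dW_t .$$
Therefore $\hat\pi(\cdot|s)=\mathcal N\big(\frac s2+\frac{4-\sqrt2}6y,\frac7{12}I\big)$. The formula for the KL divergence between Gaussians gives the stated value.

For part 2, assume $\mathcal B<\infty$ and let $m_t=\mathbb E_QX_t$, so that $\dot m_t=-\frac12\mathbb E_Q\nabla g$. By (6) and the linear growth of $\nabla\log\pi_t$, the gradient $\nabla\hat\pi_t$ is integrable for almost every $t$, and so it has integral zero. Hence
$$\mathbb E_{\hat\pi_t}\nabla\log\frac{\hat\pi_t}{\pi_t}=\frac{m_t}{1+t}-2\dot m_t=-2\sqrt{1+t}\;\frac d{dt}\frac{m_t}{\sqrt{1+t}} .$$
Put
$$d_1=\frac{m_1}{\sqrt2}-m_0,\qquad d_2=m_1-\frac23y,\qquad d_3=m_1-\frac{m_0+y}2 .$$
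The KL divergence of any law from $\mathcal N(\mu,\sigma^2I)$ is at least the squared distance of the means divided by $2\sigma^2$. With (6), Jensen's inequality, and Cauchy–Schwarz in time, this gives
$$\mathcal B\ge\frac2{\log2}|d_1|^2+\frac34|d_2|^2,\qquad\mathcal E\ge|d_3|^2 .$$
Finally, $\frac{\sqrt2-1}6\,y=\frac12d_1+(1-2^{-3/2})d_2-d_3$. By Cauchy–Schwarz,
$$\frac{(\sqrt2-1)^2}{36}|y|^2\le\Big(\frac{\log2}8+\frac43(1-2^{-3/2})^2+1\Big)(\mathcal B+\mathcal E)\le1.65\,(\mathcal B+\mathcal E),$$
which implies $\mathcal B+\mathcal E\ge|y|^2/350$. ∎
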